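# Sampling Noise Turns Risk-Constrained Policy Gradient into an Interior-Point Method, with a Sharp Cubic Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

When a policy is learned under a risk constraint, one would like the constraint to hold throughout learning. We ask whether the Lagrangian policy gradient updates of Chow, Ghavamzadeh, Janson and Pavone, for conditional value-at-risk (CVaR) and chance constraints, can achieve this through their step sizes alone. Let the multiplier step be of order $k^{-p}$ and the policy step of order $k^{-q}$. We prove that if $3p<q$, the sampling noise in the multiplier generates a logarithmic barrier. From a strictly feasible start, with high probability, every iterate is strictly feasible. This holds for any number of constraints, with one trajectory per update and no tightening. We compute the safety margin that the algorithm selects, and show that a cap on the multiplier below twice the optimal multiplier reverses its sign. Finally, we prove that the threshold is sharp: convergence from the feasible side fails for $3p\ge q$.

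## 1. Introduction

Risk-constrained Markov decision processes (MDPs) minimize an expected cost while bounding the tail of other costs. A learning algorithm for such a problem executes a sequence of policies, and the optimum usually lies on the boundary of the feasible set. Convergence therefore does not imply that any executed policy is feasible. What matters is the side from which the boundary is approached.

*Lagrangian Methods*: Chow et al. (2018) descend in the policy and in a value-at-risk (VaR) parameter, and ascend in a multiplier projected onto $[0,\lambda_{\max}]$. Following Borkar (2005), they use square-summable steps and make the multiplier the slowest variable. Later work obtains last-iterate guarantees through optimism or regularization (Moskovitz et al., 2023; Ding et al., 2023; Lu et al., 2026). Lin et al. (2020) show that a fast ascent variable yields approximate stationary points of nonconvex-concave problems, and common implementations give the multiplier the larger step (Baelde, 2026). Guarantees of this kind bound the size of a violation but do not determine its sign.

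*Feasibility During Learning*: Exact feasibility has so far been obtained by changing the algorithm. Tightening the constraint makes an average of the iterates feasible (Akhtar et al., 2021; Bai et al., 2022). An explicit logarithmic barrier makes all iterates feasible, using batches that grow near the boundary (Usmanova et al., 2024; Ni and Kamgarpour, 2025). The closest result is the safe primal-dual method of Usmanova and Levy (2025), which uses confidence bounds, safety balls and nested loops. They start from the observation that general primal-dual methods offer no feasibility guarantee.

*Queues and Paper Contributions*: A projected multiplier is a virtual queue (Neely, 2010), and averaged congestion signals act as penalty functions in networks (Kelly et al., 1998). By the heavy-traffic formula of Kingman (1961), a queue with increments of mean $\rho h<0$ and variance $\rho^2\sigma^2$ has mean close to $\rho\sigma^2/(2|h|)$. This is the derivative in $h$ of the barrier $-\frac12\rho\sigma^2\log(-h)$. We determine when this implicit barrier protects a policy that is itself moving. There are three contributions.

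1. We show that the plain updates keep every iterate strictly feasible when the policy step is polynomially smaller than the *cube* of the multiplier step. To our knowledge, this is the first such guarantee for unmodified stochastic descent-ascent with a fixed batch size. The constraints may be nonconvex and nonsmooth.
2. We identify the asymptotic margin, including its constant. Its sign changes when $\lambda_{\max}$ crosses twice the optimal multiplier.
3. We show that the exponent three is exact. At the threshold itself, on every single-constraint instance with finite $\lambda_{\max}$, convergence to a point where the constraint binds entails infinitely many violations.

Section 2 states the problem and the algorithm. Section 3 gives the feasibility results, which are proved in Appendix A. Section 4 gives the converse, which is proved in Appendix B. Section 5 works out an example, and Section 6 concludes.

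## 2. Preliminaries

We use the model and estimators of Chow et al. (2018), allowing several constraints. We do not use their convergence theorems.

### 2.1 Notation

Consider a finite MDP that starts from a fixed state and terminates within a bounded number of steps. It has finitely many trajectories $\xi$. Each has a cumulative cost $\mathcal G(\xi)$ and cumulative constraint costs $\mathcal J^1(\xi),\dots,\mathcal J^M(\xi)$, discounted or not. The policy $\mu(\cdot|\cdot;\theta)$ induces the law $\mathbb P_\theta$.

**Assumption 1 (Policy Class).** The set $\Theta$ is a compact convex polytope. Each $\mu(a|x;\theta)$ is positive and real-analytic in a neighborhood of $\Theta$.

Boltzmann policies on a box satisfy this assumption.

### 2.2 Problem Statement

Constraint $i$ is either $\mathrm{CVaR}_\alpha(\mathcal J^i)\le\beta$ with $\alpha\in(0,1)$, or $\mathbb P_\theta(\mathcal J^i\ge\alpha)\le\beta$ with $\beta\in(0,1)$. The parameters $\alpha,\beta$ may depend on $i$. Each CVaR constraint has a VaR parameter $\nu^i$, ranging over a compact interval whose interior contains all values of $\mathcal J^i$. Let $Z$ be the resulting polytope of points $z=(\nu,\theta)$. According to the type of the constraint, set
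$$
h^i(z)=\nu^i+\frac{\mathbb E_\theta[(\mathcal J^i-\nu^i)^+]}{1-\alpha}-\beta
\qquad\text{or}\qquad h^i(z)=\mathbb P_\theta(\mathcal J^i\ge\alpha)-\beta. \tag{1}
$$
The problem is
$$
\min_{z\in Z}\ f(z):=\mathbb E_\theta[\mathcal G]\qquad\text{subject to}\qquad h^i(z)\le0,\quad i=1,\dots,M. \tag{2}
$$
Minimizing the first expression in (1) over $\nu^i$ gives $\mathrm{CVaR}_\alpha(\mathcal J^i)-\beta$ (Rockafellar and Uryasev, 2000). Hence the policy of any feasible $z$ satisfies the original risk constraints.

Each $h^i$ is a maximum of finitely many analytic functions, since
$$\mathbb E_\theta[(\mathcal J-\nu)^+]=\max_t\mathbb E_\theta[(\mathcal J-\nu)\mathbf 1\{\mathcal J\ge t\}].$$
Write $\partial$ for the Clarke subdifferential and $N_Z$ for the normal cone. A point $z$ is *critical* for $F$ if $0\in\partial F(z)+N_Z(z)$. A feasible $z$ is a *KKT point* with multiplier $\lambda\ge0$ if $\lambda^ih^i(z)=0$ for all $i$ and $0\in\nabla f(z)+\sum_i\lambda^i\partial h^i(z)+N_Z(z)$.

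**Assumption 2 (Nonvacuous Constraints).** For each CVaR constraint, some trajectory of positive probability has $\mathcal J^i>\beta$.

**Assumption 3 (Constraint Qualification).** Zero is not a critical value of $\max_ih^i$.

A lower semicontinuous function definable in an o-minimal structure has finitely many Clarke critical values (Bolte et al., 2007). This nonsmooth Sard theorem applies to any finite maximum of analytic functions restricted to $Z$. Thus Assumption 3 holds for all but finitely many common shifts of the budgets, as in Bolte et al. (2018).

### 2.3 Lagrangian Approach and Step Sizes

Let $L(z,\lambda)=f(z)+\sum_i\lambda^ih^i(z)$ and $\Lambda=\lambda_{\max}\in(0,\infty]$. At iteration $k$ the algorithm draws a fixed number $N\ge1$ of independent trajectories from $\mathbb P_{\theta_k}$. With $\Gamma$ denoting Euclidean projection, it sets
$$
z_{k+1}=\Gamma_Z\Big[z_k-\eta_k\Big(\hat g_k+\sum_i\lambda_k^i\hat u_k^i\Big)\Big],\qquad
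\lambda^i_{k+1}=\Gamma_{[0,\Lambda]}\big[\lambda^i_k+\rho_k\hat h^i_k\big]. \tag{3}
$$
Here $\hat g_k$ is the sample mean of $(0,\mathcal G\,\nabla_\theta\log\mathbb P_\theta)$, and $\hat h_k^i$ is (1) evaluated under the empirical law. According to the type of the constraint, $\hat u^i_k$ is the sample mean of
$$
\Big(1-\frac{\mathbf 1\{\mathcal J^i\ge\nu^i\}}{1-\alpha},\ \frac{(\mathcal J^i-\nu^i)^+}{1-\alpha}\nabla_\theta\log\mathbb P_\theta\Big)
\qquad\text{or}\qquad\big(0,\ \mathbf 1\{\mathcal J^i\ge\alpha\}\nabla_\theta\log\mathbb P_\theta\big),
$$
with the first entry placed in coordinate $\nu^i$. For $M=1$, these are the policy gradient updates of Chow et al. (2018) with $\zeta_1=\rho$ and $\zeta_2=\zeta_3=\eta$. We keep $\Lambda$ fixed, start the counter at $k_0$, and take
$$
\rho_k=c_1k^{-p},\qquad\eta_k=c_2k^{-q},\qquad c_1,c_2>0,\quad p,q\in(0,1]. \tag{4}
$$

Given the past $\mathcal F_k$, the means of $\hat g_k$, $\hat h^i_k$ and $\hat u^i_k$ are $\nabla f(z_k)$, $h^i(z_k)$ and an element of $\partial h^i(z_k)$. Let $v^i(z)$ be the second moment of $\hat h^i$ at $z$. Fix $B\ge1$ bounding the three estimators and the Lipschitz constants of $f$, $h^i$ and $v^i$.

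With positive probability, all $N$ trajectories coincide with any given possible trajectory. For a chance constraint, this gives $\hat h^i\in\{-\beta,1-\beta\}$. For a CVaR constraint, the trajectory in Assumption 2 gives $\hat h^i\ge\mathcal J^i-\beta>0$. By compactness, $v^i\ge v_{\min}>0$ on $Z$.

## 3. Feasibility of the Policy Gradient Iterates

The multiplier needs about $\rho_k^{-2}$ steps to forget its value. During that time $z_k$ travels a distance of order $\eta_k/\rho_k^2$, while the implicit barrier has width of order $\rho_k$. This suggests the condition $\eta_k\ll\rho_k^3$, which our main theorem confirms.

**Theorem 4.** Under Assumptions 1–3, let $3p<q$. There is a finite $\Lambda_0$ with the following property. Fix $\Lambda\in[\Lambda_0,\infty]$, a strictly feasible initial point and an initial multiplier. Then there is $c>0$ such that, for all sufficiently large $k_0$, on an event $\mathcal E$ of probability at least $1-\exp(-c\log^2k_0)$,
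$$
h^i(z_k)\le-c\rho_k\qquad\text{for every }i\text{ and every }k\ge k_0. \tag{5}
$$
On $\mathcal E$, the costs $f(z_k)$ converge and every limit point of $(z_k)$ is a KKT point.

The choice $\Lambda=\infty$ is allowed, so no bound on the optimal multipliers needs to be known.

To describe the margin, let $m_\Lambda(b)$ be the mean of the density proportional to $e^{b\lambda}$ on $[0,\Lambda]$:
$$
m_\Lambda(b)=\frac{\Lambda}{1-e^{-\Lambda b}}-\frac1b,\qquad m_\Lambda(0)=\frac\Lambda2,\qquad m_\infty(b)=-\frac1b\quad(b<0). \tag{6}
$$
This is an increasing bijection onto $(0,\Lambda)$. A sequence converges *in density* if, for every tolerance, the indices at which it is outside that tolerance have natural density zero. A CVaR constraint is *nondegenerate* at $z^*$ if
$$
\mathbb P_{\theta^*}(\mathcal J^i>\nu^{*i})<1-\alpha<\mathbb P_{\theta^*}(\mathcal J^i\ge\nu^{*i}). \tag{7}
$$

**Theorem 5.** Under Assumptions 1–2, let $3p<q$. Suppose either that $\Lambda<\infty$, or that $\Lambda=\infty$ and we are on the event $\mathcal E$ of Theorem 4. Almost surely, if $z_k$ converges to a KKT point $z^*$ with a unique multiplier $\lambda^*$, then for each $i$ with $0<\lambda^{*i}<\Lambda$,
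$$
\frac{h^i(z_k)}{\rho_k}\longrightarrow\frac{\sigma_i^2}{2}\,m_\Lambda^{-1}(\lambda^{*i})\quad\text{in density}, \tag{8}
$$
where $\sigma_i^2=v^i(z^*)$ is the variance of $\hat h^i$ at $z^*$. Under (7), one may replace $h^i(z_k)$ by the value of $\mathrm{CVaR}_\alpha(\mathcal J^i)-\beta$ under $\theta_k$.

For $\Lambda=\infty$, (8) reads $-\lambda^{*i}h^i(z_k)\sim\rho_k\sigma_i^2/2$. This is the perturbed complementarity condition of an interior-point method, with the barrier weight set by the sampling variance.

For finite $\Lambda$, the limit in (8) is negative exactly when $\Lambda>2\lambda^{*i}$. A cap between $\lambda^{*i}$ and $2\lambda^{*i}$ contains the optimal multiplier, yet it makes the iterates infeasible along a set of density one.

The factor two also gives a sufficient condition from an arbitrary start. For $M=1$, define
$$
d(z)=\operatorname{dist}\big(0,\partial h(z)+N_Z(z)\big),\qquad\lambda_\circ=\sup_{h(z)=0}\frac{|\nabla f(z)|}{d(z)},
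$$
with $\sup\emptyset=0$. The function $d$ is lower semicontinuous, so Assumption 3 makes $\lambda_\circ$ finite.

**Theorem 6.** Under Assumptions 1–3, let $M=1$, $3p<q$ and $2\lambda_\circ<\Lambda<\infty$. There is $c>0$ such that, from any initialization and any $k_0$, almost surely either $h(z_k)\le-c\rho_k$ for all large $k$, or $\liminf_kh(z_k)>0$. The second case has probability zero if $\Lambda d>|\nabla f|$ on $\{h>0\}$.

The proofs in Appendix A proceed as follows.

1. We divide time into blocks that are long enough for the multipliers to equilibrate, but over which $z_k$ moves by $o(\rho_k)$.
2. We show that the block average of $\lambda^i$ is $m_\Lambda\big(2h^i/(\rho_kv^i)\big)+o(1)$, and that the block acts as one subgradient step with this multiplier.
3. We use a proximal smoothing of the barrier as a Lyapunov function. The constraint qualification forces it to decrease before the boundary is reached.

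## 4. Necessity of the Step-Size Condition

When $3p\ge q$, a single long stay of the multiplier near zero can carry the policy across the barrier. Such stays recur forever.

**Theorem 7.** Under Assumptions 1–2, let $M=1$, $\Lambda<\infty$ and $q/3\le p\le1/2$. Almost surely, if $z_k$ converges to a point $z^*$ that is not critical for $f$, then $h(z_k)>\rho_k$ infinitely often. If in addition $p<q$ and the constraint is a CVaR constraint satisfying (7), then infinitely many of the policies have $\mathrm{CVaR}_\alpha(\mathcal J)>\beta$.

The hypothesis on $z^*$ says that the limit is not stationary for the risk-neutral problem. The remaining range $p>1/2$ is treated by the example below.

## 5. Example

Consider one decision $a\in\{0,1\}$ with $\mathcal G=-a$, $\mathcal J=a$ and the constraint $\mathbb P(\mathcal J\ge1)\le1/2$. Let $N=1$ and $\Theta=[-1,1]$, and let action $1$ have probability $\mu(\theta)=1/(1+e^{-\theta})$. The updates are
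$$
\theta_{k+1}=\Gamma_\Theta\big[\theta_k+\eta_k(1-\lambda_k)a_k(1-\mu(\theta_k))\big],\qquad
\lambda_{k+1}=\Gamma_{[0,\Lambda]}\big[\lambda_k+\rho_k(a_k-\tfrac12)\big].
$$
The only KKT point is $\theta^*=0$, with $\lambda^*=\lambda_\circ=1$ and $\sigma^2=1/4$. For $\Lambda=\infty$, (8) gives the margin $\frac12-\mu(\theta_k)\sim\rho_k/8$.

The next proposition covers every schedule admitted by Chow et al. (2018).

**Proposition 8.** In this example, let $\Lambda>1$. For any positive step sizes with $\sum\rho_k=\sum\eta_k=\infty$ and $\sum\rho_k^2<\infty$, almost surely infinitely many iterates are infeasible.

*Proof.* Write $a_k=\mathbf 1\{U_k\le\mu(\theta_k)\}$ with independent uniform $U_k$. Almost surely, $\sum\eta_ka_k=\infty$ and $\sum\rho_k(a_k-\mu(\theta_k))$ converges. Fix $k_1$, and let $E$ be the event that $\theta_k\le0$ for all $k\ge k_1$.

Suppose that on $E$ we had $\lambda_k>1$ eventually. Then $\theta_k$ would eventually be nonincreasing and bounded above by a negative constant, which forces $\lambda_k$ below $1$. Hence $\lambda_k\le1$ infinitely often on $E$.

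At such a time $k\ge k_1$, put $W_j=1+\sum_{l=k}^{j-1}\rho_l(\mathbf 1\{U_l\le\frac12\}-\frac12)$. Its limit is symmetric about $1$ and equals $1$ with probability at most $1/2$. Together with Kolmogorov's inequality, this shows that for large $k$, with probability at least $1/5$, the walk stays positive and has limit below $1$.

If $E$ also occurs, induction gives $\lambda_j\le W_j$. Then $\limsup\lambda_j<1$ and $\theta_j\to1$, contradicting $E$. Thus $\mathbb P(E\mid\mathcal F_k)\le4/5$ infinitely often on $E$. Lévy's zero-one law gives $\mathbb P(E)=0$. ∎

**Corollary 9.** In this example, with step sizes (4) and $2<\Lambda<\infty$,
$$
\mathbb P\big(\theta_k\to\theta^*\text{ and only finitely many iterates are infeasible}\big)=\begin{cases}1,&3p<q,\\0,&3p\ge q.\end{cases}
$$
If $3p<q$ and $1<\Lambda<2$, then almost surely $\theta_k\to\theta^*$ and the infeasible iterates have density one.

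*Proof.* For $\Lambda>1$, the only critical point of $f+\Lambda h^+$ is $\theta^*$. If $3p<q$, Lemma 12 below gives convergence, and Theorems 6 and 5 determine the side. If $3p\ge q$, use Theorem 7 for $p\le1/2$ and Proposition 8 for $p>1/2$. ∎

## 6. Conclusions and Future Work

Under the step-size condition $3p<q$, Lagrangian policy gradient creates its own safety margin out of sampling noise. The required multiplier steps are not square summable, so this regime lies outside the usual stochastic approximation assumptions.

Our guarantees concern feasibility and KKT points. We claim no improvement in sample complexity, and the required $k_0$ depends on the instance. Open directions include: 1) strengthening (8) to ordinary convergence; 2) extending Theorem 7 to several constraints and to $\Lambda=\infty$; and 3) treating actor-critic updates, whose noise is correlated in time.

## Appendix A. Feasibility and the Asymptotic Margin

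Positive constants $c,C$ may change between occurrences but do not depend on $k$. The notation $\tilde O$ hides powers of $\log k$.

A statement about iterations from $k$ onward holds *w.h.p.* if, for large $k$, its conditional failure probability given $\mathcal F_k$ is at most $\exp(-c\log^2k)$. By Borel–Cantelli, it then holds almost surely for all large $k$. By Azuma's inequality, a martingale with $n$ increments bounded by $t$ has norm at most $t\sqrt n\log k$ w.h.p.

### A.1 Proximal Estimates

We use Moreau envelopes as in Davis and Drusvyatskiy (2019). Suppose that $F$ is $B_F$-Lipschitz and $\kappa$-weakly convex on $Z$, meaning that $F+\frac\kappa2|\cdot|^2$ is convex. For $\tau\le1/(2\kappa)$, put
$$
F_\tau(z)=\min_{y\in Z}\Big\{F(y)+\frac{|z-y|^2}{2\tau}\Big\}.
$$
Let $y$ be the minimizer and $w=(z-y)/\tau$. Both are continuous in $z$. Optimality and strong convexity give
$$
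w\in\partial F(y)+N_Z(y),\qquad|w|\le2B_F,\qquad F(z)-F(y)\ge(1-\tfrac{\kappa\tau}2)\tau|w|^2. \tag{9}
$$
Also $0\le F-F_\tau\le B_F^2\tau/2$, and $F_\tau$ is $2B_F^2$-Lipschitz in $\tau$.

The functions $f$ and $h^i$ are Lipschitz and weakly convex. If $\psi$ is convex, nondecreasing and Lipschitz, then $r\psi(h^i/r)$ has these two properties uniformly in $r>0$. Indeed, it is a supremum of functions $th^i+\text{const}$ with $0\le t\le\sup\psi'$.

For a block of indices $[k,k+n)$ with $n\le k$, write $s=\sum_j\eta_j$ and $\bar\lambda=s^{-1}\sum_j\eta_j\lambda_j$.

**Lemma 10.** Let $\Lambda'\ge1$ be deterministic. W.h.p., if all multipliers are at most $\Lambda'$ on the block, then simultaneously for all $F$ and $\tau$ as above, with $y,w$ taken at $z_k$,
$$
\frac{F_\tau(z_{k+n})-F_\tau(z_k)}s\le\frac{L(y,\bar\lambda)-L(z_k,\bar\lambda)}\tau
+C\Big[(1+|\bar\lambda|)\tau|w|^2+\frac{\Lambda'|w|\log k}{\sqrt n}+\frac{\Lambda'^2s}\tau\Big]. \tag{10}
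$$

*Proof.* Let $\Delta_j$ be the centered stochastic gradient in (3). For any $y\in Z$, nonexpansiveness of the projection and weak convexity give
$$
\frac{|z_{j+1}-y|^2-|z_j-y|^2}{2\eta_j}\le L(y,\lambda_j)-L(z_j,\lambda_j)+C(1+|\lambda_j|_1)|z_j-y|^2-\langle\Delta_j,z_j-y\rangle+C\Lambda'^2\eta_j.
$$
Since $|z_j-z_k|\le C\Lambda's$, replacing $z_j$ by $z_k$ on the right costs $O(\Lambda'^2s)$. Azuma's inequality, applied up to the first time a multiplier exceeds $\Lambda'$, gives $|\sum\eta_j\Delta_j|\le C\Lambda's\log k/\sqrt n$. This event does not involve $y$. Multiply by $\eta_j$, sum, and use $F_\tau(z_{k+n})\le F(y)+|z_{k+n}-y|^2/(2\tau)$. ∎

### A.2 Averaging the Multiplier

When $3p<q$, we put $\epsilon=(q-3p)/3$ and use consecutive blocks with
$$
n=\lceil k^{2p+\epsilon}\rceil,\qquad s\asymp k^{-p-2\epsilon},\qquad\tau_k=k^{-p-\epsilon}.
$$
Thus $s\ll\tau_k\ll\rho_k$ and $n\rho_k^2\gg1$, each by a power of $k$. Since $n/k=O(s)$, the sequences $\rho,\eta,\tau$ vary by factors $1+O(s)$ over a block. For $\Lambda'=\log^3k$ and $\tau\asymp\tau_k$, the bracket in (10) is $o(1)$ whenever $\bar\lambda$ and $w$ are bounded. Define
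$$
r^i_k=\tfrac12\rho_kv^i(z_k),\qquad b^i_k=h^i(z_k)/r^i_k.
$$

**Lemma 11.** Let $3p<q$. If $\Lambda<\infty$, then w.h.p.
$$
\bar\lambda^i=m_\Lambda(b^i_k)+o(1), \tag{11}
$$
with a deterministic error bound. If $\Lambda=\infty$, fix $c>0$ and suppose that $h^i(z_k)\le-c\rho_k$ and $\lambda^i_k\le\frac12\log^3k$ for all $i$. Then w.h.p. (11) holds, the multipliers stay below $\log^3k$ on the block, and $\lambda^i_{k+n}\le\frac12\log^3k$.

*Proof.* We first allow either a fixed finite cap or the cap $\Lambda=\log^3k$. Drop the index $i$, and let $\rho,v,b$ be the values at time $k$. On the block, $z_j=z_k+\tilde O(s)$, so
$$
\rho_jh(z_j)=\tfrac12\rho^2v\,[\,b+\tilde O(k^{-2\epsilon})],\qquad\rho_j^2v(z_j)=\rho^2v\,[1+\tilde O(k^{-2\epsilon})]. \tag{12}
$$
Terms of size $\tilde O(1)$, and w.h.p. martingales with increments $\tilde O(\rho)$, are $n\rho^2\tilde O(k^{-\epsilon/2})$. Also $\bar\lambda=n^{-1}\sum\lambda_j+o(1)$.

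*Case 1: $|b|>\log k$.* If $b<0$, sum the inequality
$$
\lambda_{j+1}^2\le\lambda_j^2+2\rho_j\lambda_j\hat h_j+B^2\rho_j^2. \tag{13}
$$
By (12), this gives $\bar\lambda=o(1)$. Since $0\le m_\Lambda(b)\le1/|b|$, (11) follows. If $b>0$, apply the same argument to $\Lambda-\lambda_j$, using $m_\Lambda(b)=\Lambda-m_\Lambda(-b)$.

*Case 2: $|b|\le\log k$.* We use the Poisson equation method (Benveniste et al., 1990). With $m=m_\Lambda(b)$, define $\chi(0)=0$ and
$$
\chi'(\lambda)=\int_0^\lambda(t-m)e^{b(t-\lambda)}dt=-\int_\lambda^\Lambda(t-m)e^{b(t-\lambda)}dt.
$$
Then $\chi''+b\chi'=\lambda-m$ and $\chi'(0)=\chi'(\Lambda)=0$. Use the first integral if $b\ge0$ and the second otherwise. This shows that $\chi$ and its first three derivatives are $\tilde O(1)$ on $[-B\rho,\Lambda+B\rho]$.

Let $e_j=|\lambda_j+\rho_j\hat h_j-\lambda_{j+1}|\le B\rho$ be the amount removed by the projection. Summing
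$$
(\lambda_{j+1}-\Lambda/2)^2\le(\lambda_j+\rho_j\hat h_j-\Lambda/2)^2-\Lambda e_j
$$
gives $\sum e_j=\tilde O(n\rho^2)$, and hence $\sum e_j^2=\tilde O(n\rho^3)$. Because $\chi'$ vanishes at both endpoints,
$$
\chi(\lambda_{j+1})-\chi(\lambda_j)=\rho_j\hat h_j\chi'(\lambda_j)+\tfrac12\rho_j^2\hat h_j^2\chi''(\lambda_j)+\tilde O(\rho^3+e_j^2).
$$
By (12), the first two terms have conditional mean $\frac12\rho^2v[\lambda_j-m+\tilde O(k^{-2\epsilon})]$. Summing and dividing by $\frac12n\rho^2v$ proves (11).

*Removing the cap.* For $\Lambda=\infty$, consider the run with cap $\Lambda'=\log^3k$ on this block. In that run, $h(z_j)\le-c\rho_j/2$ throughout. For a small constant $\omega>0$, Hoeffding's lemma gives
$$
\mathbb E[e^{\omega\lambda_{j+1}}\mid\mathcal F_j]\le(1-c'\rho^2)e^{\omega\lambda_j}+1.
$$
Hence $\mathbb E[e^{\omega\lambda_j}\mid\mathcal F_k]\le(1-c'\rho^2)^{j-k}e^{\omega\Lambda'/2}+1/(c'\rho^2)$. By Markov's inequality and a union bound, w.h.p. no multiplier reaches $\Lambda'$, and all end below $\Lambda'/2$. On this event the capped and uncapped runs coincide. Finally, $m_{\Lambda'}(b)=-1/b+o(1)$, because $b$ is negative and bounded away from zero. ∎

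### A.3 Proof of Theorem 4

**Step 1 (The barrier).** There is $d_0>0$ with the following property. If $y$ is feasible and $t\ge0$ is supported on $\{i:h^i(y)\ge-d_0\}$, then
$$
\operatorname{dist}\Big(0,\sum_it_i\partial h^i(y)+N_Z(y)\Big)\ge d_0\max_it_i. \tag{14}
$$
Otherwise, normalizing $t$ and passing to a limit would contradict Assumption 3, since $\partial h^i$ and $N_Z$ have closed graphs.

Put $C_0=(1+3M)B$ and $A=MB^2(C_0+2)/(2d_0)$. Let $\psi(b)=0$ for $b\le-1$ and $\psi(b)=-\log(-b)-b-1$ for $-1<b<0$. Then $\psi'(b)=(-1/b-1)^+\ge\psi(b)$.

Choose $\delta\in(0,\frac12)$ with $\frac12v_{\min}\psi(-2\delta)>A+2$, and replace $\psi$ by its tangent line to the right of $-\delta$. Choose $\Lambda_0$ so that $|m_\Lambda(b)+1/b|\le1$ for all $b\le-\delta$ and $\Lambda\ge\Lambda_0$. At each block start $k$, define
$$
F^k(z)=\sum_ir^i_k\,\psi\big(h^i(z)/r^i_k\big),\qquad Y_k=F^k_{\tau_k}(z_k).
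$$

**Step 2 (Repulsion from the boundary).** Suppose that $Y_k\le(A+1)\rho_k$. For large $k$ we then have $F^k(z_k)\le(A+2)\rho_k$, so $b^i_k\le-2\delta$ for every $i$. By (11), $|\bar\lambda^i-\psi'(b_k^i)|\le2+o(1)$.

Since $\psi'$ is Lipschitz and $|y-z_k|=O(\tau_k)=o(\rho_k)$, the mean value theorem gives
$$
L(y,\bar\lambda)-L(z_k,\bar\lambda)\le F^k(y)-F^k(z_k)+C_0\tau_k|w|.
$$
From one block to the next, $r^i$ changes by $\tilde O(\rho_ks)$ and $\tau$ changes by $O(\tau_ks)$. The derivative of $r\psi(h/r)$ in $r$ is $\psi(b)-b\psi'(b)$, which is bounded. These changes therefore affect $Y$ by $o(s)$. By (9) and (10),
$$
Y_{k+n}-Y_k\le s\,[-|w|^2+C_0|w|+o(1)]. \tag{15}
$$

If also $Y_k\ge A\rho_k$, then $r_k^i\le B^2\rho_k/2$ gives
$$\max_i\psi'(b_k^i)\ge\max_i\psi(b_k^i)\ge(C_0+2)/d_0.$$
The point $y$ is feasible, and $w\in\sum_it_i\partial h^i(y)+N_Z(y)$ with $t_i=\psi'(h^i(y)/r_k^i)=\psi'(b_k^i)+o(1)$. A positive $t_i$ requires $h^i(y)>-r_k^i\ge-d_0$. Thus (14) gives $|w|\ge C_0+1$, and (15) gives $Y_{k+n}\le Y_k-s$.

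**Step 3 (Induction).** We show that $Y_k\le(A+1)\rho_k$ at every block start. For large $k_0$, strict feasibility gives $Y_{k_0}=0$. If $Y_k<A\rho_k$, then (15) allows an increase of only $O(s)=o(\rho_k)$. Otherwise $Y$ falls by $s$, while $(A+1)\rho$ falls by $o(s)$. The bound persists in both cases.

When $\Lambda=\infty$, the hypotheses of Lemma 11 propagate with this induction. Let $\mathcal E$ be the event that the conclusions of Lemmas 10 and 11 hold on every block. A union bound over the first failing block gives the stated probability. Within each block, $h^i(z_j)\le-2\delta r_k^i+\tilde O(s)$, which proves (5).

**Step 4 (Limit points).** The remaining claims follow from the next lemma, because feasible critical points of $\Phi$ are KKT points. ∎

The lemma adapts the envelope argument of Lin et al. (2020).

**Lemma 12.** Let $3p<q$ and $\Phi=f+\Lambda_1\sum_i(h^i)^+$. If $\Lambda_1=\Lambda<\infty$, then almost surely $\Phi(z_k)$ converges and all limit points are critical for $\Phi$. If $\Lambda=\infty$, the same holds on $\mathcal E$ for a sufficiently large constant $\Lambda_1$.

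*Proof.* By (11), $\bar\lambda^i\le\Lambda_1$ and $\bar\lambda^ih^i(z_k)=\Lambda_1h^i(z_k)^++o(1)$. Hence $L(y,\bar\lambda)\le\Phi(y)$ and $L(z_k,\bar\lambda)=\Phi(z_k)+o(1)$. For a small fixed $\tau$, (9) and (10) give
$$
\Phi_\tau(z_{k+n})-\Phi_\tau(z_k)\le-s\,[\tfrac12|w|^2-o(1)].
$$
The continuous function $w$ vanishes exactly at the critical points, where $\Phi_\tau=\Phi$. A block moves $z$ by $O(s)$. Thus any level that is not a critical value is crossed upward only finitely often. By the Sard theorem, $\Phi_\tau(z_k)$ converges.

If $w\ne0$ at a limit point, then $\sum s=\infty$ implies that every sufficiently close and late visit is followed by a decrease of fixed size. This is impossible. So all limit points are critical, and $\Phi(z_k)-\Phi_\tau(z_k)\to0$. ∎

### A.4 Proof of Theorem 5

We first relate $h$ to the CVaR itself. The next lemma holds for all step sizes (4), and we omit the constraint index.

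**Lemma 13.** Almost surely the following holds. Suppose that $z_k\to z^*$, that (7) holds, that $\lambda_k\le\log^3k$ eventually, and that $\liminf_k\sum_{k/2\le j<k}\eta_j\lambda_j>0$. Then $h(z_k)-\min_\nu h(\nu,\theta_k)=\tilde O(\eta_k)$.

*Proof.* Near $z^*$, the $\nu$-component of $\hat u$ has mean at least $c$ when $\nu>\nu^*$, and at most $-c$ when $\nu\le\nu^*$, for some rational $c>0$. Thus $\nu^*$ minimizes $h(\cdot,\theta_k)$ for large $k$. The projection of $\nu$ is eventually inactive.

Let $\Delta_j$ be this component after centering. For $k/2\le j<k$, put $t_j=\eta_j\lambda_j\mathbf 1\{\lambda_j\le\log^3k\}$, so that $t_j\le t:=2\eta_k\log^3k$. By Hoeffding's lemma,
$$
\exp\Big(\frac{c}{B^2t}\Big[\pm\sum t_j\Delta_j-\frac c2\sum t_j\Big]\Big)
$$
is a supermartingale from any starting index. Hence, almost surely, for each rational $c$, all large $k$ and all $l\in[k/2,k]$,
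$$
\Big|\sum_{j=l}^{k-1}t_j\Delta_j\Big|\le\frac c2\sum_{j=l}^{k-1}t_j+\tilde O(\eta_k).
$$
Take the smallest $l\ge k/2$ such that $\nu_l,\dots,\nu_k$ lie on the same side of $\nu^*$. Then
$$|\nu_k-\nu^*|\le|\nu_l-\nu^*|-\frac c2\sum_{j=l}^{k-1}t_j+\tilde O(\eta_k).$$
If $l=\lceil k/2\rceil$, the right side is negative for large $k$. So a crossing occurred just before $l$, and $|\nu_l-\nu^*|\le Bt$. Hence $|\nu_k-\nu^*|=\tilde O(\eta_k)$. ∎

*Proof of Theorem 5.* We argue along a sample path. Let $\psi$ be a primitive of $m_\Lambda$. If $\Lambda=\infty$, continue it linearly to the right of the point $-\delta$ from Appendix A.3. In both cases $\psi'$, $\psi''$ and $b\psi''(b)$ are bounded, and $\psi'(-\infty)=0$.

Fix $\omega\in(0,\frac12)$, and consider the blocks inside $[K,(1+\omega)K]$ as $K\to\infty$. Put
$$
\tau=\tau_K,\qquad r^i=\tfrac12\rho_Kv^i(z^*),\qquad F=f+\sum_ir^i\psi(h^i/r^i).
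$$
In this window, $r_k^i/r^i=1+O(\omega)+o(1)$. By (11), the numbers $t_i=\psi'(h^i(y)/r^i)$ therefore satisfy $t_i=\bar\lambda^i+O(\omega)+o(1)$. The same holds at every point between $y$ and $z_k$, so
$$L(y,\bar\lambda)-L(z_k,\bar\lambda)=F(y)-F(z_k)+\tau[O(\omega)+o(1)].$$
By (9) and (10),
$$
F_\tau(z_{k+n})-F_\tau(z_k)\le s\,[-|w|^2+O(\omega)+o(1)].
$$
Since $z^*$ is feasible, $F_\tau(z_k)\to f(z^*)$ uniformly over the window. The sum of $s$ over the window is at least $c\omega$. The average of $|w|^2$ over its blocks is therefore $O(\omega)+o(1)$.

Now $w\in\nabla f(y)+\sum_it_i\partial h^i(y)+N_Z(y)$. Here $y\to z^*$, the $t_i$ are bounded, and $t_i\to0$ for constraints that are inactive at $z^*$. By closedness of the graphs and uniqueness of $\lambda^*$, for each $e>0$ there is $e'>0$, independent of $\omega$, such that $|w|\le e'$ implies $|t-\lambda^*|\le e$ for large $K$.

For small $\omega$, the fraction of indices $j$ in the window with $|m_\Lambda(b_j^i)-\lambda^{*i}|>2e$ is thus $O(\omega/e'^2)+o(1)$. Cover the integers by consecutive windows and let $\omega\downarrow0$. This shows that $m_\Lambda(b_k^i)\to\lambda^{*i}$ in density, which gives (8). Together with (11), it also verifies the last hypothesis of Lemma 13, which gives the CVaR statement. ∎

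### A.5 Proof of Theorem 6

Choose $\delta>0$ with $\lambda_\circ+3\delta\le\Lambda/2$. By compactness and lower semicontinuity of $d$, there is $r_0>0$ such that $|h(y)|\le2r_0$ implies
$$
d(y)\ge r_0,\qquad|\nabla f(y)|\le(\lambda_\circ+\delta)d(y).
$$
Since $m_\Lambda(0)=\Lambda/2$, Lemma 11 gives $c>0$ such that, on all late blocks, $h(z_k)\ge-3c\rho_k$ implies $\bar\lambda\ge\lambda_\circ+2\delta$.

Take $F=h$, $\tau=\tau_k$ and $Y_k=h_\tau(z_k)$. If $-3c\rho_k\le Y_k\le r_0$, then $|h(y)|\le 2r_0$ and $|w|\ge d(y)$, so
$$
L(y,\bar\lambda)-L(z_k,\bar\lambda)\le\tau|w||\nabla f(y)|-\bar\lambda\tau|w|^2+O(\tau^2)\le-\delta r_0^2\tau+O(\tau^2).
$$
By (10), $Y_{k+n}\le Y_k-\delta r_0^2s/2$.

If $\liminf h(z_k)\le0$, some late block has $Y_k\le r_0$. Since $\sum s=\infty$, the sequence $Y$ then falls below $-3c\rho_k$. One block can raise it by only $O(s)=o(\rho_k)$. As in Step 3, it stays below $-2c\rho_k$, and hence $h(z_k)\le-c\rho_k$ eventually.

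If $\liminf h(z_k)>0$, Lemma 12 provides an infeasible critical point of $f+\Lambda h$. At this point $\Lambda d\le|\nabla f|$. ∎

## Appendix B. Infinitely Many Violations

Throughout, $M=1$, $\Lambda<\infty$ and $q/3\le p\le1/2$. Put $V(k,j)=\sum_{l=k}^{j-1}\rho_l^2$, which diverges as $j\to\infty$.

### B.1 Long Stays Near Zero

**Lemma 14.** There is a constant $C_1$ with the following property. For every $\omega\in(0,\Lambda)$ and $S\ge1$, there is $\pi>0$ such that $\mathbb P(Q_k\mid\mathcal F_k)\ge\pi$ for all large $k$. Here $Q_k$ is the event that either $h(z_j)>\rho_j$ for some $j\ge k$, or there exist $k\le k'<k''$ with
$$
V(k,k')\le C_1,\qquad S\le V(k',k'')\le S+1,\qquad\lambda_j<\omega\ \text{ on }[k',k'']. \tag{16}
$$

*Proof.* Let $\phi\in C^3(\mathbb R)$ be nonincreasing on $[0,\infty)$. If $h(z_j)\le\rho_j$, Taylor's formula gives
$$
\mathbb E[\phi(\lambda_j+\rho_j\hat h_j)\mid\mathcal F_j]\ge\phi(\lambda_j)+\rho_j^2\big(\phi'+\tfrac12v(z_j)\phi''\big)(\lambda_j)-C_\phi\rho_j^3. \tag{17}
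$$

Let $k'$ be the first $j\ge k$ with $\lambda_j\le\omega/2$ or $h(z_j)>\rho_j$. Take $\phi(\lambda)=e^{-A\lambda}$ with $A=4/v_{\min}$. Before $k'$ the lower projection is inactive, and the upper one can only increase $\phi$. By (17), the drift of $\phi(\lambda_j)$ is at least $\frac12Ae^{-A\Lambda}\rho_j^2$. Optional stopping and Markov's inequality give $V(k,k')\le C_1:=4e^{A\Lambda}/A$ with probability at least $1/2$.

Next take $\phi(\lambda)=((1-\lambda^2/\omega^2)^+)^4$, which neither projection can decrease. On $[0,\omega]$, with $t=1-\lambda^2/\omega^2$,
$$
\phi'=-8\lambda t^3/\omega^2,\qquad\phi''=48\lambda^2t^2/\omega^4-8t^3/\omega^2.
$$
The $t^2$ term dominates for small $t$. Hence $\phi'+\frac12v\phi''\ge-C\phi$, uniformly in $v\in[v_{\min},B^2]$.

For $j\ge k'$, set $X_j=1$ if $h(z_l)>\rho_l$ for some $l\in[k,j]$. Otherwise set $X_j=\phi(\lambda_j)\mathbf 1\{\lambda_l<\omega\text{ on }[k',j]\}$. Then $X_{k'}\ge(3/4)^4$, and (17) gives
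$$\mathbb E[X_{j+1}\mid\mathcal F_j]\ge(1-C\rho_j^2)X_j-C\rho_j^3.$$
At the first $k''$ with $V(k',k'')\ge S$, we obtain
$$
\mathbb P(X_{k''}>0\mid\mathcal F_{k'})\ge(3/4)^4e^{-2C(S+1)}-o(1).
$$
The events $V(k,k')\le C_1$ and $X_{k''}>0$ together imply $Q_k$. ∎

### B.2 Proof of Theorem 7

We use Lemma 10 with $\Lambda'=\max(1,\Lambda)$ and short blocks, $n=\lceil\log^3k\rceil$. Its bracket is $o(1)$ whenever $\tau\to0$ and $s/\tau\to0$. Work on the event that $z_k\to z^*$, where $z^*$ is not critical for $f$. The parameters $\omega$ and $S$ will range over countable sets, so they may be chosen along the sample path.

**Step 1 (Descent under a small multiplier).** Take $F=f$ and $\tau=\eta_k\log^4k$. Near $z^*$ we have $|w|\ge d_1$ for some $d_1>0$. The right side of (10) is then at most $-d_1^2+C\bar\lambda+o(1)$. Summing over blocks gives, for all large $k$ and all $j>k$,
$$
f(z_j)-f(z_k)\le\sum_{l=k}^{j-1}\eta_l\big(C\lambda_l-\tfrac12d_1^2\big)+O(\eta_k\log^4k). \tag{18}
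$$
Choose a rational $\omega\in(0,\Lambda)$ with $C\omega\le d_1^2/4$. Suppose, for a contradiction, that $h(z_k)\le\rho_k$ eventually.

If $q\le2p$, then $\eta_j\ge c\rho_j^2$. By Lemma 14 and Lévy's zero-one law, (16) occurs infinitely often with $S=1$. By (18), each such stay lowers $f$ by a fixed amount, contradicting convergence.

We may therefore assume $q>2p$, so that $p<1/2$. Put $\ell_k=\eta_k/\rho_k^2$. Then $\ell_k\to0$, and $q\le3p$ gives $\rho_k\le C\ell_k$.

**Step 2 (Times of approximate minimality).** Let $\Phi=f+\Lambda h^+$. We claim that there is a deterministic $C_2$ such that, for every integer $S\ge1$, infinitely many $k$ satisfy
$$
\Phi(z_k)-\Phi_{S^2\ell_k}(z_k)\le C_2\ell_k. \tag{19}
$$
The gaps $e_j=\Phi(z_j)-L(z_j,\lambda_j)$ eventually satisfy $0\le e_j\le\Lambda\rho_j-\lambda_jh(z_j)$. Sum (13) over $[K,3K]$. As $p<1/2$, the boundary and martingale terms are $o(K\rho_K^2)$. Therefore $\sum_{j=K}^{3K}e_j\le CK\rho_K$.

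Apply (10) with $F=\Phi$ and $\tau=S^2\ell_K$ to consecutive blocks starting in $[K,2K]$. On each block,
$$
L(y,\bar\lambda)\le\Phi(y)\le\Phi_\tau(z_k),\qquad sL(z_k,\bar\lambda)=s\Phi(z_k)-\sum_j\eta_je_j+O(s^2).
$$
The net change of $\Phi_\tau$ over these blocks is $o(1)$, and $\sum s\ge cK\eta_K\ge c'$. Summing yields
$$
\frac{\sum s\,(\Phi-\Phi_\tau)(z_k)}{\sum s}\le C\rho_K+o(\tau).
$$
Since $\ell_K/2\le\ell_k\le\ell_K$ and $\Phi_\tau$ decreases in $\tau$, some block start satisfies (19) when $K$ is large. This proves the claim.

**Step 3 (Contradiction).** The event (19) is $\mathcal F_k$-measurable. By Lemma 14, whenever it occurs at a large $k$, the conditional probability that (19) and $Q_j$ occur together at some $j\ge k$ is at least $\pi$. Lévy's zero-one law now shows that infinitely many $k$ satisfy both (19) and (16).

For these $k$ we have $k''-k=o(k)$. Hence $|z_{k'}-z_k|\le C\ell_k$, $|z_{k''}-z_k|\le CS\ell_k$ and $\sum_{j=k'}^{k''-1}\eta_j\ge S\ell_k/2$. By (18) and $h(z_{k''})\le\rho_k\le C\ell_k$,
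$$
\Phi(z_{k''})-\Phi(z_k)\le(C-d_1^2S/8)\,\ell_k.
$$
On the other hand, (19) and the definition of the envelope give
$$
\Phi(z_{k''})-\Phi(z_k)\ge-C_2\ell_k-\frac{|z_{k''}-z_k|^2}{2S^2\ell_k}\ge-C\ell_k.
$$
The constants do not depend on $S$, so a large $S$ gives a contradiction. Thus $h(z_k)>\rho_k$ infinitely often.

**Step 4 (The CVaR constraint).** Apply (18) between $\lceil k/2\rceil$ and $k$. Since $f(z_k)$ converges, we obtain $\liminf_k\sum_{k/2\le j<k}\eta_j\lambda_j>0$. Under (7), Lemma 13 shows that $h(z_k)$ exceeds $\mathrm{CVaR}_\alpha(\mathcal J)-\beta$ by at most $\tilde O(\eta_k)$. This is $o(\rho_k)$ when $p<q$, which completes the proof. ∎
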